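\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem*{backgroundtheorem}{The Davis--Putnam--Robinson--Matiyasevich Theorem}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\wt}{wt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\SLg}{\mathrm{SL}_n(\R)}
\newcommand{\sla}{\mathfrak{sl}_n(\R)}
\newcommand{\SO}{\mathrm{SO}(n)}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\CC}{\mathcal{C}}
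\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\MD}{\mathcal{M}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Tcut}{t_{\mathrm{cut}}}

\title[Undecidable Optimal Synthesis]{Left-Invariant Metrics with Undecidable Optimal Synthesis on Large Special Linear Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which diagonal one-parameter subgroups of $\SLg$ are globally minimizing geodesics of a left-invariant Riemannian metric. For the Frobenius metric, all of them are. For $n$ large in terms of $d$, we exhibit a $d$-dimensional cube of diagonal matrices in which every closed subset is the exact set of globally minimizing velocities of some left-invariant metric, arbitrarily close to the Frobenius metric. The other velocities in the cube generate geodesics without conjugate points, whose cut times are finite and can be made larger than any prescribed continuous function. The subsets obtained from metrics with rational coefficients are precisely the effectively closed ones. As a consequence, for every large $n$ there is a single rational metric for which no algorithm decides whether a geodesic with rational diagonal velocity is globally minimizing.
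\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

This paper concerns the globally minimizing geodesics of left-invariant Riemannian metrics on $\SLg$. For $n=2$ and the Frobenius metric, Lau and Bravo-Doddoli \cite{LBD} give a complete optimal synthesis. The cut time is the first root of an explicit transcendental equation, and a geodesic is globally minimizing exactly when its initial velocity is symmetric \cite[Theorem 1.2 and Corollary 1.7]{LBD}. Their metric belongs to the axisymmetric family solved earlier by Podobryaev and Sachkov \cite{PS}. Explicit cut times are also known for the group Sol \cite{CS,Tro}, and the Frobenius geodesics have a closed form for every $n$ \cite{ALRV,MN}.

We show that, for large $n$, no description of this kind extends to all left-invariant metrics in a neighborhood of the Frobenius metric. The set of globally minimizing velocities is always closed. On an explicit cube of diagonal matrices, we prove that this is the only restriction on it; see Theorem \ref{thm:main-1}. Theorem \ref{thm:main-2} gives the exact answer for metrics with rational coefficients, and Corollaries \ref{cor:undec}--\ref{cor:omin} draw the consequences for optimal synthesis.

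We know of no earlier result of this type for the minimizing geodesics of a left-invariant metric. The closest work is the following. Gluck and Singer \cite{GS} constructed smooth metrics with non-triangulable cut loci, and Buchner \cite{Buc} showed that this cannot happen on a compact real analytic manifold. Our metrics are analytic and homogeneous, and they lie in a finite-dimensional family. Tao \cite{Tao} and Torres de Lizaur \cite{TdL} embedded large classes of flows in the Euler equations of ideal fluids, and Cardona, Miranda and Peralta-Salas \cite{CMP} deduced that some reachability problems for those equations are undecidable. These theorems concern individual solutions, whereas minimality requires a comparison with all curves. In discrete time, Blondel and Tsitsiklis \cite{BT} proved that one cannot decide whether the joint spectral radius of a pair of matrices is at most one.

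Our construction borrows three ideas. From Richardson \cite{Ric} we take the use of trigonometric functions to bring Diophantine equations into analysis. From Ma\~n\'e \cite{Man} we take the Lagrangian $|\dot\theta-X(\theta)|^2$, for which all orbits of a vector field $X$ are minimizers. From \cite{TdL} we take the observation that a trigonometric vector field on a torus becomes quadratic in a large enough representation. The main new ingredient is an integrality test that works for arbitrary curves and not only for orbits; see Proposition \ref{prp:window}.

We turn to the definitions and statements. The \textbf{Frobenius metric} is the left-invariant metric given on $\sla$ by
$$\langle\xi,\zeta\rangle\coloneqq\tfrac12\Tr(\xi\zeta^\T),\qquad |\xi|^2\coloneqq\langle\xi,\xi\rangle .$$
We identify left-invariant metrics with inner products on $\sla$, and closeness refers to this identification. A metric is \textbf{rational} if it takes rational values on pairs of rational matrices.

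Fix $d\geq1$ and put $N\coloneqq n-2d-2$. For $s\in[0,1]^d$, let
$$\lambda_j(s)\coloneqq 2j+s_j\quad(1\leq j\leq d),\qquad \lambda_{d+1}(s)\coloneqq 3d+2-(s_1+\dots+s_d).$$
These numbers lie in $[2,3d+2]$, each exceeds the previous one by at least $1$, and their sum does not depend on $s$. Our cube consists of the matrices
\begin{equation}\label{eq:xi}
\xi_s\coloneqq\diag\big(N-1,\underbrace{-1,\dots,-1}_{N-1},\lambda_1(s),-\lambda_1(s),\dots,\lambda_{d+1}(s),-\lambda_{d+1}(s)\big),
\end{equation}
and we write $\gamma_s(t)\coloneqq\exp(t\xi_s)$.

Given a left-invariant metric, the \textbf{cut time} of $\gamma_s$ is
$$\Tcut(s)\coloneqq\sup\{T\geq0\vcentcolon\gamma_s|_{[0,T]}\text{ is length minimizing}\}.$$
A curve is \textbf{globally minimizing} if all its segments are length minimizing. By left invariance, $\gamma_s$ has this property if and only if $\Tcut(s)=\infty$. The \textbf{optimal set} of the metric is
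$$\Opt\coloneqq\{s\in[0,1]^d\vcentcolon\Tcut(s)=\infty\}.$$
It is closed, because the distance is continuous. For the Frobenius metric it is the whole cube; see Lemma \ref{lem:energy}. Our first theorem says that every closed set occurs, and that the cut time can blow up arbitrarily fast near it.

\begin{Theorem}\label{thm:main-1}
For every $d\geq1$ there is an integer $n_0(d)$ with the following property. Let $n\geq n_0(d)$, let $\CC\subseteq[0,1]^d$ be closed, and let $f\vcentcolon[0,1]^d\setminus\CC\to(0,\infty)$ be continuous. Then there are left-invariant Riemannian metrics on $\SLg$, arbitrarily close to the Frobenius metric, for which every $\gamma_s$ is a geodesic without conjugate points,
$$\Opt=\CC,\qquad\text{and}\qquad f(s)\leq\Tcut(s)<\infty\quad\text{for all }s\in[0,1]^d\setminus\CC.$$
\end{Theorem}

There are only countably many rational metrics, so their optimal sets must satisfy a further condition. A subset of $[0,1]^d$ is \textbf{effectively closed} if it is obtained from the cube by removing a recursively enumerable family of open boxes with rational vertices.

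\begin{Theorem}\label{thm:main-2}
Let $n\geq n_0(d)$. A set $\CC\subseteq[0,1]^d$ is the optimal set of a rational left-invariant metric on $\SLg$ if and only if it is effectively closed. In that case, the rational metric can be chosen arbitrarily close to the Frobenius metric and such that every $\gamma_s$ is a geodesic without conjugate points.
\end{Theorem}

In each of the following corollaries, the metric can again be taken arbitrarily close to the Frobenius metric.

\begin{Cor}\label{cor:undec}
Let $d=1$ and $n\geq n_0(1)$. There is a rational left-invariant metric on $\SLg$ such that no algorithm decides, given a positive integer $i$, whether the geodesic $\gamma_{1/i}$ is globally minimizing. Moreover, for every computable function $G\vcentcolon\N\to\N$ there are infinitely many $i$ with
$$G(i)<\Tcut(1/i)<\infty .$$
\end{Cor}

\begin{Cor}\label{cor:univ}
Let $d=2$ and $n\geq n_0(2)$. There is a single rational left-invariant metric on $\SLg$ such that every closed subset of $[0,1]$ equals $\{s_1\vcentcolon(s_1,s_2)\in\Opt\}$ for some $s_2\in[0,1]$.
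\end{Cor}

Let $\MD\subseteq\sla$ be the \textbf{injectivity domain}, that is, the set of initial velocities whose geodesics minimize on $[0,1+\varepsilon]$ for some $\varepsilon>0$. The domain found in \cite[Theorem 1.6]{LBD} can be defined using the field operations, the exponential function, and sine and cosine on a bounded interval. It therefore belongs to the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{DM}. In an o-minimal structure, every definable subset of $\R$ is a finite union of points and intervals.

\begin{Cor}\label{cor:omin}
For $n\geq n_0(1)$, there is a rational left-invariant metric on $\SLg$ whose injectivity domain is not definable in any o-minimal expansion of the real field.
\end{Cor}

The value of $n_0(d)$ given in Eq.~\eqref{eq:n0} is enormous, and we have not tried to reduce it. Our results say nothing about small $n$, or about the cut locus of the Frobenius metric itself.

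The proof has four steps:
\begin{enumerate}
\item Reduce the minimality of $\gamma_s$ to an inequality between a cost and a gain for loops in $\SO$.
\item Construct a flow on a torus whose cheap trajectories detect the solutions of a Diophantine equation.
\item Embed the flow in the space of symmetric matrices, and show that a loop cannot profit from leaving the torus.
\item Encode an arbitrary closed set in one real parameter of the metric.
\end{enumerate}
They are carried out in Sections \ref{sec:var}, \ref{sec:ari}, \ref{sec:glo} and \ref{sec:top}, respectively. All curves are piecewise smooth, and $\N=\{0,1,2,\dots\}$.

\section{Variational Study}\label{sec:var}

This section compares a diagonal one-parameter subgroup with all curves that have the same endpoints. Subsection \ref{subsec:met} introduces a family of deformations of the Frobenius metric. Subsection \ref{subsec:iwa} computes the energy of a competitor, and Subsection \ref{subsec:cost} reduces the problem to $\SO$.

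\subsection{The Deformed Metrics}\label{subsec:met}

Let $\pp$ be the space of traceless symmetric matrices, so that $\sla=\pp\oplus\mathfrak{so}(n)$. Fix a linear map $B\vcentcolon\pp\to\mathfrak{so}(n)$, a positive semidefinite quadratic form $Q$ on $\pp$, and a linear form $p$ on $\pp$. For $S\in\pp$, $A\in\mathfrak{so}(n)$ and $\delta\in[0,1]$, set
\begin{equation}\label{eq:metric}
\|S+A\|_\delta^2\coloneqq|S|^2+|A-\delta B(S)|^2+\delta^2Q(S)-\delta^3p(S)^2 .
\end{equation}
This form tends to the Frobenius form as $\delta\to0$. We always take $\delta$ small enough for it to be positive definite. A diagonal matrix $\xi\in\pp$ is \textbf{neutral} if $B(\xi)=0$ and $Q(\xi)=p(\xi)=0$.

\begin{lemma}\label{lem:geod}
If $\xi$ is neutral, then $\exp(t\xi)$ is a geodesic of speed $|\xi|$ for the metric \eqref{eq:metric}.
\end{lemma}

\begin{proof}
Since $Q$ is semidefinite, $\xi$ lies in the kernel of its bilinear form. Hence $\langle\xi,\zeta\rangle_\delta=\langle\xi,\zeta\rangle$ for all $\zeta\in\sla$. In particular,
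$$\langle\xi,[\xi,\zeta]\rangle_\delta=\tfrac12\Tr(\xi[\xi,\zeta])=0 .$$
Thus the constant velocity $\xi$ solves the Euler--Poincar\'e equation.
\end{proof}

\subsection{The Iwasawa Decomposition}\label{subsec:iwa}

The energy of $g\vcentcolon[0,T]\to\SLg$ is $\mathcal{E}(g)\coloneqq\int_0^T\|g^{-1}\dot g\|_\delta^2\,dt$. A geodesic segment minimizes length if and only if it minimizes energy among curves with the same endpoints and the same parameter interval.

Let $\xi\in\pp$ be diagonal, and suppose that $g(0)=\Id$ and $g(T)=\exp(T\xi)$. The Iwasawa decomposition gives $g=uk$, where $u$ is upper triangular with positive diagonal and $k\in\SO$. Both factors depend smoothly on $g$, and $k(0)=k(T)=\Id$. We write
$$g^{-1}\dot g=S+A,\qquad Z\coloneqq k^{-1}\xi k,\qquad \Omega\coloneqq k^{-1}\dot k,\qquad \Delta\coloneqq S-Z .$$

\begin{lemma}\label{lem:energy}
We have $|\Omega-A|\leq|\Delta|$ and
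\begin{equation}\label{eq:excess}
\mathcal{E}(g)-T|\xi|^2=\int_0^T\Big(|\Delta|^2+|A-\delta B(S)|^2+\delta^2Q(S)-\delta^3p(S)^2\Big)dt .
\end{equation}
In particular, $\exp(t\xi)$ is globally minimizing when $\delta=0$.
\end{lemma}

\begin{proof}
Let $S'$ and $A'$ be the symmetric and skew-symmetric parts of $u^{-1}\dot u$. Then $S=k^{-1}S'k$ and $A=k^{-1}A'k+\Omega$. Because $u^{-1}\dot u$ is upper triangular, $|A'|$ equals the norm of the off-diagonal part of $S'$. Hence
$$|\Omega-A|=|A'|\leq|S'-\xi|=|\Delta| .$$
The diagonal entries of $S'$ are $\frac{d}{dt}\log u_{ii}$, and $u(T)=\exp(T\xi)$. Therefore
$$\int_0^T\langle Z,\Delta\rangle\,dt=\int_0^T\langle\xi,S'-\xi\rangle\,dt=0 .$$
It follows that $\int_0^T|S|^2dt=T|\xi|^2+\int_0^T|\Delta|^2dt$, which gives Eq.~\eqref{eq:excess}.
\end{proof}

\subsection{Cost and Gain}\label{subsec:cost}

For any curve $k\vcentcolon[0,T]\to\SO$, define $Z$ and $\Omega$ as above, and put
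$$\Lambda\coloneqq|\Omega-B(Z)|^2+Q(Z),\qquad \Cost(k)\coloneqq\int_0^T\Lambda\,dt,\qquad \Gain(k)\coloneqq\int_0^Tp(Z)^2dt .$$
These quantities depend on $\xi$ but not on $\delta$. By a \textbf{loop} we mean a curve in $\SO$ that starts and ends at $\Id$. If $g=uk$ is as in Subsection \ref{subsec:iwa} and $\delta>0$, its \textbf{rescaled loop} is $k_g(t)\coloneqq k(t/\delta)$, defined on $[0,\delta T]$.

\begin{Prop}\label{prp:reduction}
For every $C_0>0$ there is $\delta_0>0$, depending only on $C_0,B,Q,p$, such that the following hold for $0<\delta\leq\delta_0$ and every neutral $\xi$.
\begin{enumerate}
\item If $g\vcentcolon[0,T]\to\SLg$ joins $\Id$ to $\exp(T\xi)$ and $\Gain(k_g)\leq C_0\Cost(k_g)$, then $\mathcal{E}(g)\geq T|\xi|^2$.
\item If some loop $k$ satisfies $\Cost(k)<\delta\Gain(k)$, then $\exp(t\xi)$ is not globally minimizing.
\end{enumerate}
\end{Prop}

\begin{proof}
(1) Lemma \ref{lem:energy} gives
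$$|\Omega-\delta B(Z)|\leq|\Delta|+|A-\delta B(S)|+|B(\Delta)| ,$$
and $Q(Z)\leq2Q(S)+2Q(\Delta)$. So there is $c>0$, depending only on $B$ and $Q$, with
$$c\big(|\Omega-\delta B(Z)|^2+\delta^2Q(Z)\big)\leq\tfrac12|\Delta|^2+|A-\delta B(S)|^2+\delta^2Q(S).$$
For small $\delta$ we also have $\delta^3p(S)^2\leq2\delta^3p(Z)^2+\frac12|\Delta|^2$. Inserting both bounds in Eq.~\eqref{eq:excess} and rescaling time, we obtain
$$\mathcal{E}(g)-T|\xi|^2\geq\delta\big(c\Cost(k_g)-2\delta\Gain(k_g)\big).$$
The right-hand side is nonnegative when $2\delta C_0\leq c$.

(2) Let $k$ be defined on $[0,\delta T]$, and put $g(t)\coloneqq\exp(t\xi)k(\delta t)$. For this curve $\Delta=0$ and $A=\Omega$. Hence Eq.~\eqref{eq:excess} gives $\mathcal{E}(g)-T|\xi|^2=\delta\big(\Cost(k)-\delta\Gain(k)\big)<0$.
\end{proof}

\section{Arithmetic Study}\label{sec:ari}

Throughout this section and the next, we fix an effectively closed set $\KK\subseteq[0,1]^d\times[0,1]$ and a real number $\beta\in[0,1]$, and we put
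$$\CC\coloneqq\{s\in[0,1]^d\vcentcolon(s,\beta)\in\KK\}.$$
Subsection \ref{subsec:dio} describes the complement of $\CC$ by a Diophantine equation. Subsection \ref{subsec:flow} builds a flow from that equation and studies it with and without solutions.

\subsection{Diophantine Witnesses}\label{subsec:dio}

We use the solution of Hilbert's tenth problem in its universal form \cite[Chapters 4 and 5]{Mat}.

\begin{backgroundtheorem}
For every $l\geq1$ there are $m\geq l$ and a polynomial $\mathcal{U}\in\Z[u,z_1,\dots,z_m]$ with the following property. For each recursively enumerable set $\Sigma\subseteq\N^l$ there is $u\in\N$ such that $\Sigma$ is the projection of $\{z\in\N^m\vcentcolon\mathcal{U}(u,z)=0\}$ to the first $l$ coordinates.
\end{backgroundtheorem}

Consider tuples $(b,a)=(b,a_0,a_1,\dots,a_{d+1})\in\N^{d+3}$. We say that $(b,a)$ \textbf{fits} $s$ if there is a permutation $\iota$ of $\{1,\dots,d+1\}$ such that
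$$a_j\leq b\lambda_{\iota(j)}(s)+1\qquad\text{for }1\leq j\leq d+1 .$$
Let $\Sigma$ be the set of tuples with $b\geq1$ for which the set
$$\big\{(s,\beta')\in[0,1]^{d+1}\vcentcolon|b\beta'-a_0|\leq3\text{ and }(b,a)\text{ fits }s\big\}$$
is disjoint from $\KK$. This set is a finite union of compact rational polytopes. It is disjoint from $\KK$ exactly when finitely many of the removed boxes cover it, and one can decide whether a given finite list of boxes does so. Hence $\Sigma$ is recursively enumerable.

We obtain a polynomial $\Pi\in\Z[z_1,\dots,z_m]$ whose zeros in $\N^m$ project onto $\Sigma$, with
$$z_1=b,\qquad z_{2+j}=a_j\quad(0\leq j\leq d+1).$$
Its degree is at most $\kappa\coloneqq\deg\mathcal{U}\geq1$. Both $m$ and $\kappa$ depend only on $d$.

A \textbf{witness} for $s$ is a zero $z\in\N^m$ of $\Pi$ such that $|b\beta-a_0|\leq2$ and $(b,a)$ fits $s$. We define
$$\mu(s)\coloneqq\inf\big\{\max_iz_i\vcentcolon z\text{ is a witness for }s\big\}\in[1,\infty].$$

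\begin{lemma}\label{lem:witness}
Let $s\in[0,1]^d$.
\begin{enumerate}
\item If $(s,\beta')\in\KK$, then $\mu(s)\geq1/|\beta-\beta'|$. In particular, $\mu(s)=\infty$ for $s\in\CC$.
\item If $s\notin\CC$, then $s$ has a witness with $0\leq b\beta-a_0<1$ and $a_j\leq b\lambda_j(s)$ for $1\leq j\leq d+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A witness has $(b,a)\in\Sigma$, so $|b\beta'-a_0|>3$. Hence $b|\beta-\beta'|>1$.

(2) For $b\geq1$, take $a_0=\lfloor b\beta\rfloor$ and $a_j=\lfloor b\lambda_j(s)\rfloor$. It suffices to show that one of these tuples lies in $\Sigma$. If none does, then for every $b$ there are $(s^b,\beta^b)\in\KK$ and a permutation $\iota_b$ with
$$|\beta^b-\beta|\leq4/b,\qquad\lambda_j(s)\leq\lambda_{\iota_b(j)}(s^b)+2/b .$$
Passing to a subsequence, we find $s'\in\CC$ and $\iota$ with $\lambda_j(s)\leq\lambda_{\iota(j)}(s')$ for all $j$. The two sides have the same sum, so equality holds for each $j$. Since $\lambda_j$ is strictly increasing in $j$, the permutation $\iota$ is the identity. Thus $s=s'\in\CC$, a contradiction.
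\end{proof}

\subsection{The Flow}\label{subsec:flow}

Fix the exponents
$$E\coloneqq4\kappa+3,\qquad K\coloneqq4E+6,\qquad L\coloneqq2K+4\kappa+1 .$$
Let $\TT\coloneqq(\R/2\pi\Z)^\ell$, with $\ell\coloneqq2m+d+4$, the flat metric, and coordinates
$$\theta=(\alpha_0,\dots,\alpha_m,\ \psi_0,\dots,\psi_{d+1},\ \phi_0,\dots,\phi_m).$$
Let $\rho_0\in(0,1]$ be a rational number, to be fixed in Proposition \ref{prp:window}. For $1\leq i\leq m$ and $1\leq j\leq d+1$, put
$$\rho\coloneqq\tfrac{\rho_0}{2}(1-\cos\alpha_0),\qquad w_i\coloneqq\tfrac12(1-\cos\alpha_i),\qquad\sigma_j\coloneqq(3d+2)\sin\psi_j .$$
Our vector field is
\begin{equation}\label{eq:X}
X\coloneqq h\Big(\rho\,\partial_{\phi_0}+\sum_{i=1}^mw_i\,\partial_{\phi_i}\Big),\qquad h\coloneqq\rho^{2E}+1-\cos\phi_0 .
\end{equation}
The \textbf{penalty} $q$ is the vector whose components are the trigonometric polynomials
\begin{gather}
\rho^\kappa\,\Pi(w/\rho),\qquad\beta w_1-w_2-\rho\sin\psi_0,\qquad\sigma_jw_1-w_{2+j}\quad(1\leq j\leq d+1),\label{eq:q1}\\
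\rho^K(1-\cos\phi_i)\quad(1\leq i\leq m).\label{eq:q2}
\end{gather}
The parameter $s$ enters only through the function
$$V_s(\theta)\coloneqq\min_\iota\max_{1\leq j\leq d+1}\big(\sigma_j(\theta)-\lambda_{\iota(j)}(s)\big)_+^2,$$
where $\iota$ runs over all permutations and $x_+=\max(x,0)$.

The ratios $w_i/\rho$ are constants of motion, and they play the role of the unknowns. The penalties \eqref{eq:q1} ask them to solve $\Pi=0$ and tie them to $\beta$ and to the $\sigma_j$. The angle $\phi_0$ is a clock that spends most of each period near $0$. During one period, $\phi_i$ advances by $2\pi w_i/\rho$. So the penalties \eqref{eq:q2} can be small on average only if the unknowns are close to integers.

When $\rho=r\in(0,1]$, the clock moves from $0$ to $\phi$ in time
$$F_r(\phi)\coloneqq\int_0^\phi\frac{dx}{r(r^{2E}+1-\cos x)} .$$
Its period is
\begin{equation}\label{eq:period}
F_r(2\pi)=\frac{2\pi\,r^{-E-1}}{\sqrt{2+r^{2E}}}\in\big[3r^{-E-1},\,5r^{-E-1}\big].
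\end{equation}

\subsubsection{Case $s\notin\CC$}

\begin{lemma}\label{lem:orbit}
Let $s\notin\CC$ and $\delta>0$. Then $X$ has a periodic orbit on which each $\sigma_j$ is a constant in $[0,\lambda_j(s)]$ and, over one period,
$$\int|q|^2dt<\delta\int\rho^{L+1}dt .$$
\end{lemma}

\begin{proof}
Let $z$ be the witness from Lemma \ref{lem:witness}(2). For every small $r>0$ we can choose the angles $\alpha_i$ and $\psi_j$ so that
$$\rho=r,\qquad w_i=rz_i,\qquad\sin\psi_0=b\beta-a_0,\qquad\sigma_j=a_j/b .$$
Then the penalties \eqref{eq:q1} vanish, and the equations $\phi_i=z_i\phi_0$ define a periodic orbit. Since $z_i$ is an integer, $1-\cos(z_i\phi_0)\leq z_i^2(1-\cos\phi_0)$. Therefore
$$\int|q|^2dt\leq r^{2K}\sum_iz_i^4\int_0^{2\pi}\frac{1-\cos x}{r}\,dx=2\pi r^{2K-1}\sum_iz_i^4 .$$
By Eq.~\eqref{eq:period}, $\int\rho^{L+1}dt\geq3r^{L-E}=3r^{2K-2}$. The claim follows for $r$ small.
\end{proof}

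\subsubsection{Case Without Small Witnesses}

The next estimate applies to every curve in $\TT$. We use the convention $2/\infty=0$.

\begin{Prop}\label{prp:window}
If $\rho_0$ is small enough, depending only on $\Pi$ and $d$, then the following holds for all $s\in[0,1]^d$. Let $r>2/\mu(s)$ and $\tau\coloneqq r^{-E-2}$. Every curve $\theta\vcentcolon[0,\tau]\to\TT$ with $\rho(\theta(0))=r$ satisfies
$$\int_0^\tau\Big(|\dot\theta-X(\theta)|^2+|q(\theta)|^2+V_s(\theta)\Big)dt\geq r^L\tau .$$
\end{Prop}

\begin{proof}
Suppose that the integral is smaller than $r^L\tau$. In this proof, the constants in $O(\cdot)$ depend only on $\Pi$ and $d$. They do not depend on $\rho_0$, and $r\leq\rho_0$, so we may take $r$ as small as we need. We lift all angles to $\R$.

\textbf{Step 1: The constants of motion.} Put $\nu\coloneqq\dot\theta-X(\theta)$ and $\varepsilon\coloneqq r^{3E+4}$. By the Cauchy--Schwarz inequality,
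$$\int_0^\tau|\nu|\,dt\leq r^{L/2}\tau\leq r^K\tau=\varepsilon .$$
Hence $\rho$, $w_i$, $\sigma_j$ and $\sin\psi_0$ vary by $O(\varepsilon)$ on $[0,\tau]$. In particular $\rho\geq r/2$. At some time $|q|\leq r^{L/2}\leq\varepsilon$, so the penalties \eqref{eq:q1} are $O(\varepsilon)$ on the whole interval. Put $y_i\coloneqq w_i(\theta(0))/r\in[0,1/r]$. Since $\varepsilon r^{-\kappa}\leq r$, we obtain, for all $t\in[0,\tau]$,
\begin{equation}\label{eq:approx}
\Pi(y)=O(r),\qquad|\beta y_1-y_2|\leq1+O(r),\qquad\sigma_j(\theta(t))\,y_1-y_{2+j}=O(r).
\end{equation}
Moreover, $w_i-y_i\rho=O(\varepsilon/r)$, and
$$\frac{d}{dt}(\phi_i-y_i\phi_0)=(w_i-y_i\rho)h+O(|\nu|/r).$$
Since $\varepsilon\tau=r^{2E+2}$, it follows that
\begin{equation}\label{eq:hands}
\phi_i-y_i\phi_0\ \text{ varies by }O(r^{2E+1})\text{ on }[0,\tau].
\end{equation}

\textbf{Step 2: The clock.} We have $\rho h=r(r^{2E}+1-\cos\phi_0)+O(\varepsilon)$ and $0<F_r'\leq r^{-2E-1}$. Thus
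$$\frac{d}{dt}F_r(\phi_0)=1+O\big((\varepsilon+|\nu|)\,r^{-2E-1}\big).$$
The error has integral $O(r)$ over $[0,\tau]$. Writing $t_0\coloneqq F_r(\phi_0(0))$, we get
\begin{equation}\label{eq:clock}
|F_r(\phi_0(t))-t_0-t|\leq1\qquad\text{for }t\in[0,\tau].
\end{equation}
For $l\in\Z$, let $I_l\coloneqq[2\pi l,2\pi l+r^E]$. On $I_l$ we have $1-\cos x\leq r^{2E}/2$, so $F_r(I_l)$ has length at least $\frac23r^{-E-1}=\frac23r\tau$. By Eq.~\eqref{eq:period}, the period is at most $5r\tau$. Hence $[t_0,t_0+\tau]$ contains both $F_r(I_l)$ and $F_r(I_{l+1})$ for some $l$.

By Eq.~\eqref{eq:clock}, the angle $\phi_0$ spends time at least $\frac23r\tau-2\geq\frac12r\tau$ in each of $I_l$ and $I_{l+1}$. So there are times $t_1,t_2$ with $\phi_0(t_1)\in I_l$ and $\phi_0(t_2)\in I_{l+1}$ at which
$$|q|^2\leq2r^{L-1}=2r^{2K+4\kappa}.$$

\textbf{Step 3: Integrality.} At $t_1$ and $t_2$, the penalties \eqref{eq:q2} give $1-\cos\phi_i=O(r^{2\kappa})$. Thus $\phi_i$ is within $O(r^\kappa)$ of $2\pi\Z$ at both times. Also $\phi_0(t_2)-\phi_0(t_1)=2\pi+O(r^E)$. Since $y_i\leq1/r$, Eq.~\eqref{eq:hands} yields
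$$2\pi y_i=\phi_i(t_2)-\phi_i(t_1)+O(r^{E-1}).$$
As $E-1\geq\kappa$, there is $z\in\N^m$ with $z_i=y_i+O(r^\kappa)$ and $\max_iz_i\leq2/r$. The gradient of $\Pi$ is $O(r^{1-\kappa})$ on the segment from $y$ to $z$, so $\Pi(z)=O(r)$ by Eq.~\eqref{eq:approx}. But $\Pi(z)$ is an integer, and therefore $\Pi(z)=0$.

\textbf{Step 4: Conclusion.} The first entries $(b,a)$ of $z$ form an element of $\Sigma$, so $1\leq b\leq2/r$. By Eq.~\eqref{eq:approx},
$$|b\beta-a_0|\leq2,\qquad|b\,\sigma_j(\theta(t))-a_j|\leq\tfrac12\quad\text{for all }t\text{ and }1\leq j\leq d+1.$$
Since $\max_iz_i\leq2/r<\mu(s)$, the zero $z$ is not a witness for $s$. Hence $(b,a)$ does not fit $s$. This means that for every $\iota$ there is $j$ with $a_j>b\lambda_{\iota(j)}(s)+1$, and then
$$\sigma_j(\theta(t))-\lambda_{\iota(j)}(s)>\frac1{2b}\geq\frac r4 .$$
Thus $V_s(\theta(t))\geq r^2/16\geq r^L$ for all $t$, contrary to our assumption.
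\end{proof}

From now on, $\rho_0$ is a fixed rational number for which Proposition \ref{prp:window} holds.

\section{Global Study}\label{sec:glo}

We now turn the flow into a metric. Let $M\coloneqq L+1$, which is even, and set
\begin{equation}\label{eq:n0}
n_0(d)\coloneqq2^{M\ell}+2d+4 .
\end{equation}
This number depends only on $d$. We assume $n\geq n_0(d)$, so that $N\geq2^{M\ell}+2\geq3d+4$. The goal of the section is the following result.

\begin{Theorem}\label{thm:tech}
There are $B$, $Q$ and $p$ such that, for all sufficiently small $\delta>0$ and all $s\in[0,1]^d$, the metric \eqref{eq:metric} has these properties:
\begin{enumerate}
\item $\gamma_s$ is a geodesic without conjugate points;
\item $\Tcut(s)\geq\mu(s)/\delta$;
\item $\Tcut(s)<\infty$ if $s\notin\CC$.
\end{enumerate}
In particular, $\Opt=\CC$. The metric is rational if $\beta$ and $\delta$ are rational.
\end{Theorem}

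Subsection \ref{subsec:emb} defines $B$, $Q$ and $p$. Subsection \ref{subsec:loops} compares cost and gain and proves Theorem \ref{thm:tech}. It relies on a lemma from linear algebra, which we prove in Subsection \ref{subsec:error}.

\subsection{The Embedding of the Torus}\label{subsec:emb}

Number the angles $\theta_1,\dots,\theta_\ell$, and write
$$\R^N=(\R^2)^{\otimes M\ell}\oplus\R^{N-2^{M\ell}},$$
where $M$ tensor factors are attached to each angle. We use the standard tensor basis, with $e_0\coloneqq(1,0)^{\otimes M\ell}$ as the first vector. The \textbf{weight} $\wt(I)\in\{0,\dots,M\}^\ell$ of a tensor basis vector $e_I$ records, for each angle, how many of its factors equal $(0,1)$.

Let $R(\theta)$ rotate each factor attached to $\theta_i$ through the angle $\theta_i/2$ and fix the second summand. Since $M$ is even, $R\vcentcolon\TT\to\mathrm{SO}(N)$ is a well-defined homomorphism. Thus $R(\theta)=\exp(\sum_i\theta_iJ_i)$ for commuting rational skew-symmetric matrices $J_i$. Put
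$$\Phi(\theta)\coloneqq R(\theta)e_0,\qquad Y(\theta)\coloneqq N\Phi(\theta)\Phi(\theta)^\T-\Id_N .$$
Then $\Tr Y=0$ and $\partial_iY=[J_i,Y]$. The matrix $\Phi\Phi^\T$ vanishes outside the tensor block, and inside it
\begin{equation}\label{eq:entries}
(\Phi\Phi^\T)_{II'}=\prod_{i=1}^\ell\cos^{2M-u_i}(\theta_i/2)\,\sin^{u_i}(\theta_i/2),\qquad u=\wt(I)+\wt(I').
\end{equation}

Let $\chi$ be a trigonometric polynomial of degree at most $M$ in each angle. The functions $1,\cos\theta_i,\sin\theta_i$ are integral quadratic forms in $\cos(\theta_i/2)$ and $\sin(\theta_i/2)$. Hence $\chi$ is a linear combination of the entries \eqref{eq:entries}. The last diagonal entry of $Y$ is $-1$, so $\Phi\Phi^\T=(Y-Y_{NN}\Id_N)/N$ is a linear function of $Y$. We may therefore choose a linear form $\hat\chi$ on symmetric $N\times N$ matrices such that
$$\hat\chi(Y(\theta))=\chi(\theta)\qquad\text{for all }\theta\in\TT .$$
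We take $\hat\chi$ rational whenever $\chi$ has rational coefficients. The choices $\chi=\cos\theta_i$ and $\chi=\sin\theta_i$ show that $Y$ is an embedding. The construction also applies to $\rho$, to $\rho^{M/2}$, to the $\sigma_j$, and to the components of $X$ and $q$.

We divide an $n\times n$ matrix $S$ into blocks according to $n=N+2+\dots+2$. We write $S^\flat$ for the upper left $N\times N$ block, and call the other $d+1$ diagonal blocks the \textbf{small blocks}. For $S\in\pp$, put $\hat\chi(S)\coloneqq\hat\chi(S^\flat)$. We extend $J_i$ by zero, and $R(\theta)$ by the identity, to $n\times n$ matrices.

Let $\LL\subseteq\pp$ be the subspace of block diagonal matrices $S$ such that $S^\flat\in\operatorname{span}Y(\TT)$ and the $j$-th small block has the form
$$\begin{bmatrix}x_j&\hat\sigma_j(S)\\ \hat\sigma_j(S)&-x_j\end{bmatrix},\qquad x_j\in\R .$$
The span of $Y(\TT)$ is the span of the real Fourier coefficients of $Y$, which are rational matrices. So $\LL$ is a rational subspace, and the orthogonal projection onto it is rational. We define
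\begin{equation}\label{eq:data}
B(S)\coloneqq-\sum_{i=1}^\ell\hat X_i(S)J_i,\qquad Q(S)\coloneqq\dist(S,\LL)^2+|\hat q(S)|^2,\qquad p\coloneqq\widehat{\rho^{M/2}} .
\end{equation}
These are rational when $\beta$ is.

By Eq.~\eqref{eq:xi}, $\xi_s^\flat=Y(0)$. Since $X$, $q$, $\rho$ and the $\sigma_j$ vanish at $\theta=0$, every $\xi_s$ belongs to $\LL$ and is neutral.

In the rest of the section, the positive constants $C$ and $c$, and those in $O(\cdot)$, may depend on the data fixed so far. They do not depend on $s$, on the curve under consideration, or on its duration. The next lemma says that a conjugate of $\xi_s$ close to $\LL$ is close to the torus, with a linear bound.

\begin{lemma}\label{lem:error}
There is $\eta_0>0$ with the following property. Let $s\in[0,1]^d$, $k\in\SO$ and $Z=k^{-1}\xi_sk$. If $\eta\coloneqq\dist(Z,\LL)\leq\eta_0$, then there is $\theta\in\TT$ with
$$|Z^\flat-Y(\theta)|\leq C\eta\qquad\text{and}\qquad V_s(\theta)\leq C\eta^2 .$$
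\end{lemma}

We decrease $\eta_0$ so that all these matrices $Z^\flat$ lie in a compact neighborhood of $Y(\TT)$ on which the nearest-point projection is smooth. Let $\Theta$ be this projection followed by $Y^{-1}$. The point $\Theta(Z^\flat)$ is within $O(\eta)$ of the point given by the lemma, and $\sqrt{V_s}$ is Lipschitz, uniformly in $s$. Hence both estimates of Lemma \ref{lem:error} hold for $\theta=\Theta(Z^\flat)$.

\subsection{Estimates for Loops}\label{subsec:loops}

We use the notation of Subsection \ref{subsec:cost} with $\xi=\xi_s$. Along any curve $k$, the matrix $Z$ is bounded, and
\begin{equation}\label{eq:Zdot}
\dot Z=[Z,\Omega]=[Z,B(Z)]+O(|\Omega-B(Z)|).
\end{equation}

\begin{lemma}\label{lem:transfer}
At times when $Q(Z)\leq\eta_0^2$, the point $\theta\coloneqq\Theta(Z^\flat)$ satisfies
\begin{equation}\label{eq:read}
\hat\chi(Z)=\chi(\theta)+O\big(\sqrt{Q(Z)}\big),\qquad[Z,B(Z)]^\flat=dY_\theta(X(\theta))+O\big(\sqrt{Q(Z)}\big),
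\end{equation}
for each of the functions $\chi$ used above. Moreover,
$$|\dot\theta-X(\theta)|^2+|q(\theta)|^2+V_s(\theta)\leq C\Lambda .$$
\end{lemma}

\begin{proof}
Lemma \ref{lem:error} gives $Z^\flat=Y(\theta)+O(\sqrt{Q(Z)})$ and $V_s(\theta)\leq CQ(Z)$. The first formula in Eq.~\eqref{eq:read} follows by linearity, and it implies $|q(\theta)|^2\leq CQ(Z)$. The second follows from
$$[Z,B(Z)]^\flat=\sum_i\hat X_i(Z)[J_i,Z^\flat]\qquad\text{and}\qquad\partial_iY=[J_i,Y].$$
Finally, $\dot\theta=d\Theta_{Z^\flat}(\dot Z^\flat)$, we have $d\Theta_{Z^\flat}=d\Theta_{Y(\theta)}+O(\sqrt{Q(Z)})$, and $\Theta\circ Y$ is the identity. So Eqs.~\eqref{eq:Zdot} and \eqref{eq:read} give $\dot\theta=X(\theta)+O(\sqrt\Lambda)$.
\end{proof}

\begin{Prop}\label{prp:gain}
There is $C_0>0$ such that, for all $s\in[0,1]^d$ and $T>0$, a loop $k\vcentcolon[0,T]\to\SO$ satisfies
$$\Gain(k)\leq C_0\Cost(k)$$
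in each of the following situations:
\begin{enumerate}
\item $T\leq\mu(s)$;
\item $k$ stays in a sufficiently small neighborhood of $\Id$, depending on $T$.
\end{enumerate}
\end{Prop}

\begin{proof}
Extend $k$ periodically to $\R$. Let $\GG$ be the set of $t\in[0,T]$ with $Q(Z(t))\leq\eta_0^2/4$. For $t\in\GG$, put $r(t)\coloneqq\rho(\Theta(Z(t)^\flat))\in[0,1]$. Outside $\GG$ we have $p(Z)^2\leq CQ(Z)$, because $Z$ is bounded. On $\GG$, Eq.~\eqref{eq:read} gives $p(Z)^2\leq2r^{L+1}+CQ(Z)$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\int_\GG r^{L+1}dt\leq C\Cost(k).
\end{equation}
We split $\GG$ according to the size of $r$.

\textbf{Case 1: $r(t)\leq2/T$.} Let $v\coloneqq\hat\rho(Z)$, so that $v(0)=0$. By Eq.~\eqref{eq:Zdot},
$$\dot v=\hat\rho\big([Z,B(Z)]\big)+O(\sqrt\Lambda).$$
We claim that the first term is $O(\sqrt{Q(Z)})$. When $Q(Z)\leq\eta_0^2$, this follows from Eq.~\eqref{eq:read}, since $\hat\rho(dY(X))=d\rho(X)=0$. Otherwise it holds because the term is bounded. Hence $\dot v^2\leq C\Lambda$, and the Cauchy--Schwarz inequality gives $v^2\leq CT\Cost(k)$ on $[0,T]$. At the times under consideration,
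$$r^{L+1}\leq r^4\leq r^2\big(2v^2+CQ(Z)\big)\leq\frac{8v^2}{T^2}+CQ(Z).$$
So these times contribute at most $C\Cost(k)$ to the integral in \eqref{eq:goal}.

\textbf{Case 2: $r(t)>2/T$.} In situation (2) there are no such times, since $\rho\circ\Theta$ is continuous and vanishes at $\xi_s^\flat=Y(0)$. In situation (1) we have $r\coloneqq r(t)>2/\mu(s)$. With $\tau\coloneqq r^{-E-2}$, we claim that
\begin{equation}\label{eq:claim}
\int_t^{t+\tau}\Lambda\geq c\,r^L\tau .
\end{equation}
If $Q(Z)\leq\eta_0^2$ throughout $[t,t+\tau]$, this follows from Lemma \ref{lem:transfer} and Proposition \ref{prp:window}. Otherwise there is a subinterval on which $Q(Z)\geq\eta_0^2/4$ and across which $Q(Z)$ increases by $3\eta_0^2/4$. On that subinterval,
$$\Big|\frac{d}{dt}Q(Z)\Big|\leq C\big(1+|\Omega-B(Z)|\big)\leq C\Lambda .$$
So the integral in \eqref{eq:claim} is at least a positive constant, while $r^L\tau\leq1$. This proves the claim.

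For $i\in\N$, let $\GG_i$ be the set of times in Case 2 with $2^{-i-1}<r(t)\leq2^{-i}$, and put $\tau_i\coloneqq2^{(i+1)(E+2)}$. For $t\in\GG_i$ we have $2^{-E-2}\tau_i\leq\tau\leq\tau_i$, and hence $\int_t^{t+\tau_i}\Lambda\geq c\,2^{-iL}\tau_i$. We integrate this over $\GG_i$ and use the periodicity of $\Lambda$:
$$c\,2^{-iL}\tau_i\,|\GG_i|\leq\int_0^T\!\!\int_0^{\tau_i}\Lambda(t+t')\,dt'\,dt=\tau_i\Cost(k).$$
Therefore $\int_{\GG_i}r^{L+1}dt\leq2^{-i(L+1)}|\GG_i|\leq C\,2^{-i}\Cost(k)$. Summing over $i$ completes the proof of \eqref{eq:goal}.
\end{proof}

\begin{Prop}\label{prp:shortcut}
If $s\notin\CC$ and $\delta>0$, then some loop satisfies $\Cost(k)<\delta\Gain(k)$.
\end{Prop}

\begin{proof}
Let $\theta(t)$ be the periodic orbit from Lemma \ref{lem:orbit}. Since $0\leq\sigma_j\leq\lambda_j(s)$, a plane rotation conjugates $\diag(\lambda_j(s),-\lambda_j(s))$ to a matrix with off-diagonal entry $\sigma_j$. Let $k_0\in\SO$ act by these rotations on the small blocks and by the identity on $\R^N$, and put $k(t)\coloneqq R(\theta(t))^{-1}k_0$. Then
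$$Z^\flat=Y(\theta),\qquad Z\in\LL,\qquad\Omega=-\sum_iX_i(\theta)J_i=B(Z).$$
So $\Lambda=|q(\theta)|^2$ and $p(Z)^2=\rho^{L+1}$. The curve $k$ is periodic, and $\Cost-\delta\Gain$ is negative over one period. Now follow a fixed curve from $\Id$ to $k(0)$, run through many periods of $k$, and return to $\Id$. The two connecting curves contribute a fixed amount, so the total is negative once the number of periods is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tech}]
Take the data \eqref{eq:data}, the constant $C_0$ from Proposition \ref{prp:gain}, and $\delta\leq\delta_0$ as in Proposition \ref{prp:reduction}. Each $\xi_s$ is neutral, so $\gamma_s$ is a geodesic by Lemma \ref{lem:geod}.

Fix $T>0$, and let $g\vcentcolon[0,T]\to\SLg$ have the same endpoints as $\gamma_s|_{[0,T]}$. If $g$ is uniformly close to $\gamma_s$, then $k_g$ is uniformly close to $\Id$. By Propositions \ref{prp:gain}(2) and \ref{prp:reduction}(1), $\gamma_s|_{[0,T]}$ is a local minimum of the energy. It therefore has no conjugate time in $(0,T)$. Since $T$ is arbitrary, (1) follows.

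If $\delta T\leq\mu(s)$, then Proposition \ref{prp:gain}(1) applies to $k_g$ for every such $g$. Hence $\gamma_s|_{[0,T]}$ is minimizing, which proves (2). Statement (3) follows from Propositions \ref{prp:shortcut} and \ref{prp:reduction}(2). Finally, $\mu=\infty$ on $\CC$ by Lemma \ref{lem:witness}(1), so $\Opt=\CC$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:error}}\label{subsec:error}

Let $Z_0$ be the orthogonal projection of $Z$ onto $\LL$, so that $|Z-Z_0|=\eta$. We assume throughout that $\eta$ is small.

\textbf{Step 1: The spectrum.} The eigenvalues of $Z$ are $N-1$, $-1$ and $\pm\lambda_j(s)$. Distinct eigenvalues differ by at least $1$, and all except $-1$ are simple. The sum of two eigenvalues has absolute value at least $1$, unless they are $\lambda_j(s)$ and $-\lambda_j(s)$ for some $j$.

By Weyl's inequality, the ordered eigenvalues of $Z_0$ and $Z$ differ by $O(\eta)$. The matrix $Z_0$ is block diagonal, and its small blocks are traceless. Hence there is a permutation $\iota$ such that its $j$-th small block has eigenvalues $\pm(\lambda_{\iota(j)}(s)+O(\eta))$. In particular,
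\begin{equation}\label{eq:sigma}
\hat\sigma_j(Z_0)\leq\lambda_{\iota(j)}(s)+O(\eta).
\end{equation}
The remaining eigenvalues belong to $Z_0^\flat$. One of them is $N-1+O(\eta)$, and the others are $-1+O(\eta)$. So there is a unit vector $x\in\R^N$ with
\begin{equation}\label{eq:rankone}
Z_0^\flat=Nxx^\T-\Id_N+O(\eta).
\end{equation}

\textbf{Step 2: The scalar part.} Let $\WW$ be the span of the matrices $\Phi(\theta)\Phi(\theta)^\T$. Since $Z_0^\flat\in\operatorname{span}Y(\TT)$, Eq.~\eqref{eq:rankone} gives
$$xx^\T=W+\omega\Id_N+O(\eta)$$
for some $W\in\WW$ and $\omega\in\R$. The lower right $2\times2$ corner of $W$ vanishes, because $N\geq2^{M\ell}+2$. The same corner of $xx^\T$ is singular. Hence $\omega=O(\eta)$, and $xx^\T=W+O(\eta)$.

\textbf{Step 3: The choice of $\theta$.} If $W'\in\WW$ and $\Phi(\theta)^\T W'\Phi(\theta)=0$ for all $\theta$, then $W'$ is orthogonal to a spanning set of $\WW$, so $W'=0$. Thus $\max_\theta|\Phi^\T W'\Phi|$ is a norm on $\WW$. Since $|W|$ is bounded away from zero, it follows that $\max_\theta(x\cdot\Phi(\theta))^2\geq c$.

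Let $\theta$ be a point of maximum, and put $y\coloneqq R(\theta)^{-1}x$. Its coordinate along $e_0$ satisfies $y_0^2\geq c$. The space $\WW$ is invariant under conjugation by $R(\theta)$, so $yy^\T$ is within $O(\eta)$ of $\WW$. Let $\mathbf{1}_i$ be the $i$-th unit vector of $\Z^\ell$. We have $J_ie_0=\frac12\sum_{\wt(I)=\mathbf{1}_i}e_I$, so the first-order condition at the maximum reads
\begin{equation}\label{eq:crit}
\sum_{\wt(I)=\mathbf{1}_i}y_I=0\qquad(1\leq i\leq\ell).
\end{equation}

\textbf{Step 4: The other coordinates.} By Eq.~\eqref{eq:entries}, the $(I,I')$ entry of a matrix in $\WW$ depends only on $\wt(I)+\wt(I')$. Hence $y_0y_I=y_0y_{I'}+O(\eta)$ whenever $\wt(I)=\wt(I')$. Together with Eq.~\eqref{eq:crit}, this shows that $y_I=O(\eta)$ when $\wt(I)=\mathbf{1}_i$.

For any $I$ of nonzero weight, choose $i$, $I'$ and $I''$ with $\wt(I')=\mathbf{1}_i$ and $\wt(I')+\wt(I'')=\wt(I)$. Then
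$$y_0y_I=y_{I'}y_{I''}+O(\eta)=O(\eta).$$
The coordinates of $y$ in the second summand of $\R^N$ are also $O(\eta)$, because their products with $y_0$ correspond to entries that vanish on $\WW$. Therefore $y=\pm e_0+O(\eta)$, that is, $x=\pm\Phi(\theta)+O(\eta)$.

Now Eq.~\eqref{eq:rankone} gives $Z_0^\flat=Y(\theta)+O(\eta)$, and the same holds for $Z^\flat$. It follows that $\sigma_j(\theta)=\hat\sigma_j(Z_0)+O(\eta)$, so Eq.~\eqref{eq:sigma} gives $V_s(\theta)\leq C\eta^2$. \qed

\section{Topological Study}\label{sec:top}

It remains to choose $\KK$ and $\beta$. Subsection \ref{subsec:univ} uses the classical universal closed set to prove Theorem \ref{thm:main-1}. Subsection \ref{subsec:cons} treats rational metrics.

\subsection{A Universal Closed Set}\label{subsec:univ}

Let $U_1,U_2,\dots$ be a computable list of the open rational boxes in $\R^d$ in which every box occurs infinitely often. Write the points of the middle-third Cantor set as $\beta=\sum_{i\geq1}2\epsilon_i3^{-i}$, with $\epsilon_i\in\{0,1\}$. Define
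$$\KK_d\coloneqq\big\{(s,\beta)\vcentcolon s\in[0,1]^d,\ \beta\text{ is in the Cantor set, and }s\notin U_i\text{ whenever }\epsilon_i=1\big\}.$$

\begin{lemma}\label{lem:univ}
The set $\KK_d$ is effectively closed. Let $\CC\subseteq[0,1]^d$ be closed, and let $f$ be a continuous positive function on its complement in the cube. Then there is $\beta\in[0,1]$ such that:
\begin{enumerate}
\item $\CC=\{s\vcentcolon(s,\beta)\in\KK_d\}$;
\item for each $s\in[0,1]^d\setminus\CC$ there is $\beta'$ with $(s,\beta')\in\KK_d$ and $|\beta-\beta'|\leq1/f(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We obtain $\KK_d$ by removing two computable families of boxes. The first consists of the products of $(-1,2)^d$ with the gaps of the Cantor set. The second consists of the products of $U_i$ with the open $3^{-i}$-neighborhoods of those intervals of the $i$-th stage of the Cantor construction on which $\epsilon_i=1$. Hence $\KK_d$ is effectively closed.

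Let $U$ be a rational box whose closure misses $\CC$. Then $f$ is bounded on $U\cap[0,1]^d$, so we can choose an index $i$ with $U_i=U$ and $f\leq3^{i-1}$ on that set. Choose one such index for each $U$. Put $\epsilon_i=1$ for the chosen indices and $\epsilon_i=0$ for the others. The resulting $\beta$ satisfies (1).

For $s\notin\CC$, let $i$ be the least chosen index with $s\in U_i$, and put $\beta'\coloneqq\sum_{j<i}2\epsilon_j3^{-j}$. Then $(s,\beta')\in\KK_d$ and $|\beta-\beta'|\leq3^{1-i}\leq1/f(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main-1}]
Apply Theorem \ref{thm:tech} with $\KK=\KK_d$ and the number $\beta$ from Lemma \ref{lem:univ}. Every $\gamma_s$ is a geodesic without conjugate points, and $\Opt=\CC$. For $s\notin\CC$, Lemmas \ref{lem:witness}(1) and \ref{lem:univ}(2) give $\Tcut(s)\geq\mu(s)\geq f(s)$. The metrics converge to the Frobenius metric as $\delta\to0$.
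\end{proof}

\subsection{Proof of Theorem \ref{thm:main-2} and Its Consequences}\label{subsec:cons}

\begin{proof}[Proof of Theorem \ref{thm:main-2}]
If $\CC$ is effectively closed, apply Theorem \ref{thm:tech} with $\KK=\CC\times[0,1]$, $\beta=0$ and $\delta$ rational.

Conversely, let $\|\cdot\|$ be the norm of any rational metric. We claim that $s\notin\Opt$ if and only if there are a positive integer $T$ and rational matrices $\zeta_1,\dots,\zeta_l\in\sla$ such that $g\coloneqq\exp(-\zeta_l)\cdots\exp(-\zeta_1)\exp(T\xi_s)$ satisfies
\begin{equation}\label{eq:cert}
|g-\Id|<\tfrac12\qquad\text{and}\qquad\|\zeta_1\|+\dots+\|\zeta_l\|+\|\log g\|<T\|\xi_s\| .
\end{equation}
Here $\log g\in\sla$ is given by its power series. If \eqref{eq:cert} holds, then the concatenation of the one-parameter arcs generated by $\zeta_1,\dots,\zeta_l,\log g$ joins $\Id$ to $\gamma_s(T)$ and is shorter than $\gamma_s|_{[0,T]}$.

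If $s\notin\Opt$, take an integer $T$ and a curve $\gamma$ from $\Id$ to $\gamma_s(T)$ of length less than $T\|\xi_s\|$. For a fine partition $(t_i)$ of its parameter interval, the matrices $\zeta_i=\log\big(\gamma(t_{i-1})^{-1}\gamma(t_i)\big)$ satisfy \eqref{eq:cert} with $g=\Id$. Nearby rational matrices then satisfy it as well. This proves the claim.

For fixed $T$ and $\zeta_i$, the conditions \eqref{eq:cert} are strict inequalities between computable continuous functions of $s$. Interval arithmetic therefore enumerates rational open boxes whose intersections with the cube have exactly the solution set as their union. Running through all $T$ and $\zeta_i$ shows that $\Opt$ is effectively closed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:undec}]
Let $H$ be a recursively enumerable set of positive integers that is not recursive. The set
$$\CC\coloneqq[0,1]\setminus\bigcup_{i\in H}\Big(\frac1i-\frac1{4i^2},\ \frac1i+\frac1{4i^2}\Big)$$
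is effectively closed, and $1/i\in\CC$ if and only if $i\notin H$. Take the rational metric given by Theorem \ref{thm:tech} with $\KK=\CC\times[0,1]$ and $\beta=0$. Then $\gamma_{1/i}$ is globally minimizing exactly when $i\notin H$, which proves the first statement.

Suppose that $G$ is computable and that $\Tcut(1/i)\leq G(i)$ for all but finitely many $i\in H$. After changing finitely many values of $G$, this holds for all $i\in H$. Since $\mu\leq\Tcut$, an integer $i$ belongs to $H$ if and only if $1/i$ has a witness with all entries at most $G(i)$. This is a finite search with rational data. So $H$ would be recursive, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:univ}]
Apply Theorem \ref{thm:main-2} to the effectively closed set $\KK_1\subseteq[0,1]^2$, and use Lemma \ref{lem:univ}(1).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:omin}]
By Theorem \ref{thm:main-2} with $d=1$, there is a rational metric for which all $\gamma_s$ are geodesics and $\Opt$ is the middle-third Cantor set. For this metric,
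$$\Opt=\{s\in[0,1]\vcentcolon t\xi_s\in\MD\text{ for all }t>0\}.$$
If $\MD$ were definable in an o-minimal expansion of the real field, the Cantor set would be definable too. This is impossible, because it is not a finite union of points and intervals.
\end{proof}

\end{document}
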